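# How Efficient Is Empirical Likelihood at Ties?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Namkoong (2026) proposed a bootstrap empirical likelihood lower confidence bound for the best of finitely many policy values. It avoids the dimension penalty of joint confidence regions at a unique optimum, and in simulations it gains from mixing tied policies. We determine how far it can be improved when $k$ policies are exactly tied and the score covariance is nonsingular. Our criterion is the median shortfall in the large-sample limit, measured in standard errors of the least variable mixture of tied policies. The best locally valid bound achieves the normal quantile $z_{1-\alpha}$. For empirical likelihood, the worst case over covariances is $\sqrt{k/(2\pi)}+O(k^{1/4})$, so the dimension penalty returns. With equal variances and nonnegative correlations, the worst case has exact order $\sqrt{\log k}$. The unstudentized Fang–Santos bound cannot recover this loss: at the 95% level its median shortfall is at least a quarter of that of empirical likelihood, for every $k$ and every nonsingular covariance. The constant $1/\sqrt{2\pi}$ comes from a sharp inequality for the mean of a Gaussian vector projected onto a cone with $k$ linearly independent generators.

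## 1. Introduction

Empirical likelihood (EL) collects the parameter values that can be reached by a small reweighting of the sample [15]. For a smooth scalar target its intervals agree to first order with Wald intervals, so nothing is lost in tightness. When the target has a kink, two procedures can both cover correctly and still differ in tightness by an unbounded factor. This paper measures that factor for the EL bound of Namkoong [14].

**Motivating application.** A decision-maker has $J$ policies with values $\theta_{01},\dots,\theta_{0J}$ and wants a lower confidence bound for $\tau_0=\max_j\theta_{0j}$. The data are $n$ score vectors with sample mean $\bar X_n$ and sample covariance $\widehat\Sigma_n$. The bound of [14] is

$$
L_n^{\rm EL}=\max_{w\in\Delta_J}\Big\{w^\top\bar X_n-\sqrt{\widehat c_n\,w^\top\widehat\Sigma_nw/n}\Big\},\tag{1}
$$

where $\Delta_J$ is the probability simplex and $\widehat c_n$ is a bootstrap critical value adapted to the estimated set of optimal policies. Its main competitor is the bound of Fang and Santos [10],

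$$
L_n^{\rm FS}=\max_j\bar X_{n,j}-\widehat q_n/\sqrt n .
$$

The *shortfall* of a bound $L_n$ is $\tau_0-L_n$.

**Why compare with the best mixture?** Every mixture of tied optimal policies has value $\tau_0$. Let $\sigma_*$ be the smallest score standard deviation of such a mixture. A Wald bound for that mixture has median shortfall about $z_{1-\alpha}\sigma_*/\sqrt n$, and no locally valid bound does better. Thus $\sigma_*$ measures the full gain available from diversification.

**Limitations of existing guarantees.** Projecting a joint confidence region amounts to using a $\chi^2_J$ quantile in (1), which costs a factor of order $\sqrt J$. It is proved in [14] that the bootstrap removes this factor at a unique optimum. At ties, [14] proves bootstrap consistency, but its evidence on tightness comes from simulations. Since (1) optimizes over mixtures, one might expect it to capture most of the available gain. We show that it need not.

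### 1.1 Contributions

Fix $\alpha\in(0,1/2)$ and suppose exactly $k$ policies are optimal, with score covariance $\Sigma\succ0$. We let $n\to\infty$ first. Let $\rho(\Sigma)$ be the median of the limit law of $\sqrt n(\tau_0-L_n^{\rm EL})/\sigma_*$. The factor by which (1) can be improved is then $\rho(\Sigma)/z_{1-\alpha}$.

Our main result (Theorem 1) identifies the worst case, including its constant:

$$
\sup_{\Sigma\succ0}\rho(\Sigma)=\sqrt{\frac{k}{2\pi}}+O(k^{1/4}).
$$

The lower bound is an explicit example. The upper bound rests on a sharp inequality: among full-rank designs with $k$ columns, nonnegative least squares applied to pure noise has the largest bias in its fitted values when the columns are orthogonal (Proposition 3).

Neither equal variances nor nonnegative correlations alone improve the leading term. Together they reduce the worst case to exact order $\sqrt{\log k}$ (Theorem 2).

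Finally, we bound the Fang–Santos median shortfall from below by a constant multiple of the EL median shortfall (Theorem 3). The constant depends only on $\alpha$. At exact ties, EL can be much tighter than its competitor and is never much looser.

## 2. Related work

Three lines of research bear on these results.

**Empirical likelihood for optimal values.** Duchi, Glynn and Namkoong [9] connect EL to variance-penalized optimization and obtain exact calibration at a unique optimum. Namkoong [14] treats ties, and identifies the diversification effect studied here. Berman, Zhang and Zhao [3] handle the kink by combining EL with a pretest. These papers establish coverage. Our subject is worst-case efficiency.

**Likelihood ratio tests for cones.** In the limit, (1) inverts a likelihood ratio test whose null law goes back to Kudô [12]. The closest work to ours is by Wei, Wainwright and Guntuboyina [17]. For alternatives inside the cone, they show that this test can lose a factor of order $k^{1/4}$ and no more. The mean of the projected Gaussian also appears in their rates. The alternative that governs shortfall can lie outside the cone, and we show that the loss then grows to order $k^{1/2}$.

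Han, Sen and Shen [11] describe the power of constrained likelihood ratio tests through normal approximations. Andrews and Barwick [2] compare likelihood-ratio and maximum statistics numerically. The minimax lower bounds of [4, 6] concern independent coordinates and are driven by near ties that cannot be resolved. In our setting the tied set is estimated consistently, so the loss is due to the statistic itself.

**Gaussian inequalities.** Our use of the Prékopa–Leindler inequality follows an idea of Maurey [13]. Theorem 3 needs a lower bound on the spread of a Gaussian maximum. Chernozhukov, Chetverikov and Kato [8] give such bounds in terms of the coordinate variances and the expected maximum. Ours uses the statistical dimension of a cone [1]. It is proved by perturbing the Gaussian vector, in the spirit of Chatterjee [7].

Section 3 sets up the limit problem. Sections 4 and 5 give the two worst-case results, and Section 6 gives the comparison with Fang and Santos. Proofs are in the appendices.

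## 3. Shortfall framework and geometric reduction

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $z=z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The Euclidean norm is $|\cdot|$, and $x_\pm=\max(\pm x,0)$. Positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.

### 3.1 Score regularity and limiting shortfalls

We use the conditions of [14], with $J$ fixed.

**Assumption 1 (Score regularity).** For some $\Sigma_0\succ0$,

$$
Z_n=\sqrt n(\bar X_n-\theta_0)\Rightarrow N(0,\Sigma_0),\qquad \widehat\Sigma_n\to_p\Sigma_0,\qquad \max_i|X_{ni}-\bar X_n|=o_p(\sqrt n).
$$

The conditional law of the multiplier bootstrap version of $Z_n$ converges in probability to $N(0,\Sigma_0)$.

Let $J_0$ be the set of optimal policies, $k=|J_0|$, and $\Sigma$ the corresponding block of $\Sigma_0$. For $Z\sim N(0,\Sigma)$ and $w\in\Delta_k$, put

$$
M=\max_jZ_j,\qquad \sigma(w)=\sqrt{w^\top\Sigma w},\qquad \sigma_*=\min_{w\in\Delta_k}\sigma(w)=\sigma(w_*).
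$$

Let $q$ be the $1-\alpha$ quantile of $M$. Let $r$ be the $1-\alpha$ quantile of the Mahalanobis distance from $Z$ to $\mathcal C=\{v:\max_jv_j=0\}$.

Both procedures estimate $J_0$ by the set $\widehat J_n$ of policies within $\max_j(\widehat\Sigma_{n,jj}\log n/n)^{1/2}$ of the sample leader. Under Assumption 1, $P(\widehat J_n=J_0)\to1$, and the bootstrap laws of the squared distance and of the maximum are consistent [14, 10]. Their $1-\alpha$ quantiles are $\widehat c_n$ and $\widehat q_n$.

**Proposition 1 (Limiting shortfalls).** *Under Assumption 1,*

$$
\sqrt n(\tau_0-L_n^{\rm EL})\Rightarrow S_{\rm EL}=\min_{w\in\Delta_k}\{r\sigma(w)-w^\top Z\},\qquad
\sqrt n(\tau_0-L_n^{\rm FS})\Rightarrow S_{\rm FS}=q-M .
$$

*Proof.* See Appendix A.2.

Let $m_{\rm EL}$ and $m_{\rm FS}$ be the smallest medians of these limits, so that $\rho(\Sigma)=m_{\rm EL}/\sigma_*$. We use medians because the mean shortfall rewards a bound for overshooting when it fails to cover.

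### 3.2 The efficient benchmark

Call a bound *locally valid* if its coverage has lower limit at least $1-\alpha$ along $\theta_n=\theta_0+h/\sqrt n$, for every fixed $h$. Let $\widehat w$ minimize $w^\top\widehat\Sigma_nw$ over mixtures supported on $\widehat J_n$, and set

$$
L_n^*=\widehat w^\top\bar X_n-z\sqrt{\widehat w^\top\widehat\Sigma_n\widehat w/n}.
$$

**Proposition 2 (Efficient benchmark).**

*(i) If Assumption 1 holds along each such sequence, with $Z_n$ centered at $\theta_n$, then $L_n^*$ is locally valid. At $\theta_0$ its rescaled shortfall converges to $N(z\sigma_*,\sigma_*^2)$.*

*(ii) For i.i.d. $N(\theta,\Sigma_0)$ scores, every locally valid $L_n$ satisfies*

$$
\limsup_n P_{\theta_0}\big(\sqrt n(\tau_0-L_n)<t\big)\le\Phi(t/\sigma_*-z)\qquad\text{for all }t>0.
$$

*Proof.* See Appendix A.3.

This is a standard Neyman–Pearson calculation (compare the power envelope in [16]). We include it to justify the normalization of $\rho$.

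### 3.3 Geometric reduction

Write $Z_j=\langle a_j,G\rangle$, with $G$ standard Gaussian and $a_1,\dots,a_k$ a basis of $\mathbb R^k$. For $t\ge0$ define

$$
D_t=\max_{w\in\Delta_k}\frac{(w^\top Z+t)_+}{\sigma(w)},\qquad\text{so that}\qquad S_{\rm EL}\le t\iff D_t\ge r.\tag{2}
$$

We bound $D_t$ from both sides:

$$
D_t^2\ge 2\langle g,G\rangle+2t\sum_j\lambda_j-|g|^2\qquad\text{if } g=\sum_j\lambda_ja_j,\ \lambda\ge0,\tag{3}
$$

$$
D_t\le|G-y|\qquad\text{if }\langle a_j,y\rangle\le-t\text{ for all }j.\tag{4}
$$

The first holds because $\langle g,G\rangle+t\sum_j\lambda_j\le D_t|g|$. The second is the Cauchy–Schwarz inequality. Both remain valid for dependent $a_j$, provided $\sigma_*>0$.

Let $\Pi$ be the Euclidean projection onto the cone $K$ generated by the $a_j$. It is characterized by

$$
\Pi x=\sum_j\lambda_j(x)a_j,\qquad\lambda_j(x)\ge0,\qquad s_j(x):=\langle a_j,\Pi x-x\rangle\ge0,\qquad\lambda_j(x)s_j(x)=0.\tag{5}
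$$

Then $D:=D_0=|\Pi G|$, and $\delta=ED^2$ is the statistical dimension of $K$. The next lemma collects standard facts. Define $z'$ by $P(D>r)=\Phi(-z')$.

**Lemma 1 (The profile statistic).**

*(a) If $V$ is the number of positive $\lambda_j(G)$, then $D^2\mid V\sim\chi^2_V$. In particular $EV=\delta\le k$.*

*(b) $\max\{\alpha/2,\ \alpha-\Phi(-r)\}\le P(D>r)\le\alpha$, and $z\le r\le\sqrt{2k/\alpha}$.*

*(c) $P(D>r-x)\ge\Phi(x-z')$ for $x>0$, and $\sqrt\delta\le r+\sqrt{2\alpha}$.*

*(d) $P(D\ge r-x)\le\alpha+Bx$ for $0\le x<z$, where $B$ is a universal constant.*

*Proof.* See Appendix A.1.

The calibration of [14] is two-sided. Our proofs use $r$ only through (b), so all three theorems also hold for the one-sided calibration $P(D>r)=\alpha$.

**Example 1 (Independent policies).** Let $\Sigma=I_k$, so that $\sigma_*=k^{-1/2}$ and $D_t^2=\sum_j(G_j+t)_+^2$. For $t=x/\sqrt k$, the central limit theorem gives

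$$
(D_t^2-k/2)/\sqrt k\Rightarrow N\big(x\sqrt{2/\pi},\,5/4\big).
$$

By (2), $\rho(I_k)\to z\sqrt{5\pi/8}\approx1.40z$. Here EL captures the diversification gain up to a modest constant.

## 4. General covariances

Adding one policy to Example 1 is enough to make EL as inefficient as it can be.

**Theorem 1 (Sharp dimension penalty at ties).** *For every $\alpha\in(0,1/2)$ and $k\ge2$,*

$$
\sqrt{\frac k{2\pi}}-C_\alpha\ \le\ \sup_{\Sigma\succ0}\rho(\Sigma)\ \le\ \sqrt{\frac k{2\pi}}+C_\alpha k^{1/4}.
$$

*The lower bound still holds if $\Sigma$ must have nonnegative entries. It also holds if, instead, $\Sigma$ must have unit diagonal.*

*Proof.* See Appendix B.2.

The projected joint bound has limiting median shortfall at most $(\chi^2_{J,1-\alpha})^{1/2}\sigma_*$, as one sees by taking $w=w_*$. So when all $J$ policies tie, there are covariances for which the bootstrap improves on it by a factor of at most $\sqrt{2\pi}+o(1)\approx2.5$. The bound $L_n^*$ then gains a further factor of order $\sqrt J$.

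### 4.1 An extremal example

**Example 2 (An unused low-variance policy).** Let

$$
Z_j=G_j\quad(j<k),\qquad Z_k=\frac{\varepsilon}{\sqrt k}\sum_{j=1}^kG_j,\qquad\varepsilon=k^{-2}.
$$

The last policy has standard deviation $\varepsilon$ and correlation $k^{-1/2}$ with each of the others.

To make the data agree with a hypothesized best value, the profile must lower the roughly $k/2$ policies that came out positive. Through the small correlations, this also lowers the last policy, by about $\sqrt{k/(2\pi)}$ of its own standard deviations. The constraint for that policy is therefore slack. Its precise evidence goes unused until the hypothesized value drops by a comparable amount.

### 4.2 The largest possible slack

For any $\Sigma$, we show in Appendix B.2 that

$$
\frac{S_{\rm EL}}{\sigma_*}\le\langle u,\Pi G-G\rangle+\sqrt{(r^2-D^2)_+},\qquad u=\frac1{\sigma_*}\sum_jw_{*j}a_j.\tag{6}
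$$

The second term is of order at most $k^{1/4}$. The first is the standardized slack of the best mixture. Since $|u|=1$, its mean is at most $|E\,\Pi G|$. The constant in Theorem 1 comes from the following bound.

**Proposition 3 (Mean of a conic projection).** *If $K$ is generated by $k$ linearly independent vectors, then*

$$
|E\,\Pi G|^2\le\frac k{2\pi}.
$$

*Equality holds when the generators are orthogonal.*

*Proof.* See Appendix B.1.

The proof writes the left side as $\sum_jE\lambda_j\,Es_j$. A point where $\lambda_j$ is large must be far from a point where $s_j$ is large. Gaussian isoperimetry then limits each product to $1/(2\pi)$.

## 5. Equal variances and nonnegative correlations

The examples behind Theorem 1 use either very unequal variances or a strongly negative correlation. Let $\mathcal R_k^+$ be the set of positive definite $k\times k$ matrices with unit diagonal and nonnegative entries. Since $\rho$ is unchanged when $\Sigma$ is multiplied by a positive scalar, this class covers any common variance.

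**Theorem 2 (Logarithmic penalty).** *For every $\alpha\in(0,1/2)$ and all sufficiently large $k$,*

$$
c_\alpha\sqrt{\log k}\le\sup_{\Sigma\in\mathcal R_k^+}\rho(\Sigma)\le C_\alpha\sqrt{\log k}.
$$

*Proof.* See Appendix B.4.

For the lower bound we take about $\log k$ independent policies, whose average has small variance. The remaining policies share a common factor, so they cannot be diversified. We arrange that fitting them leaves every one of the independent policies slack.

The upper bound uses the following estimate, which holds for every $\Sigma\succ0$. It reflects the fact that a large value of $D$ can only be attained by a mixture with small variance.

**Proposition 4 (Shortfall bounds).** *We have $m_{\rm EL}\le r\sigma_*$. If $z'+\Phi^{-1}(1/2+\alpha)\le b<r$, then also*

$$
m_{\rm EL}\le\frac{bq}{r-b}.
$$

*Proof.* See Appendix B.3.

By Lemma 1(b), the first condition on $b$ is always met by

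$$
b_\alpha=\Phi^{-1}(1-\alpha/2)+\Phi^{-1}(1/2+\alpha).
$$

## 6. Comparison with the Fang–Santos bound

The EL radius $r$ can be of order $\sqrt k$, while $q$ is at most of order $\sqrt{\log k}$ times the largest standard deviation. This suggests that the Fang–Santos bound might be much tighter for some covariance. At exact ties it never is.

**Theorem 3 (Dimension-free comparison).** *For every $\alpha\in(0,1/2)$, $k\ge1$ and $\Sigma\succ0$,*

$$
m_{\rm EL}\le\Big(1+\frac{4b_\alpha+2}{z}\Big)m_{\rm FS}.
$$

*For $\alpha=0.05$, we have $m_{\rm EL}\le4\,m_{\rm FS}$.*

*Proof.* See Appendix B.6.

Consequently the lower bounds in Theorems 1 and 2 also apply to the Fang–Santos bound, up to constants. No reverse comparison holds. In Example 1, $m_{\rm EL}$ has order $k^{-1/2}$, while the Gumbel limit for $M$ shows that $m_{\rm FS}$ has order $(\log k)^{-1/2}$.

The difficulty in Theorem 3 is that a Gaussian maximum can be far more concentrated than its coordinates. The next result limits this effect in terms of the same quantity $\delta$ that governs EL.

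**Proposition 5 (Spread of a Gaussian maximum).** *Let $\Sigma\succ0$ and let $\mu$ be the median of $M$. Then*

$$
m_{\rm FS}=q-\mu\ \ge\ z\max\Big\{\sigma_*,\ \frac{\mu}{2\sqrt\delta}\Big\}.
$$

*Proof.* See Appendix B.5.

## 7. Discussion and conclusion

At exact ties, the bound (1) is within a constant of the Fang–Santos bound or better. It can still fall short of the efficient bound by a factor of $(1+o(1))\sqrt{k/(2\pi)}/z$, and by no more. The loss persists with the correct tied set and an exact one-sided critical value, so a better bootstrap cannot remove it.

Our results concern exact ties, with $n\to\infty$ before $k$ grows. The examples are score covariances allowed by Assumption 1, and we do not derive them from a particular class of treatment rules. The optimality of $L_n^*$ is local, and we make no uniform claim for it. Indeed, with independent unit-variance estimates of which at least half are tied at the top, the minimax error for the maximum has order $(\log J)^{-3/2}$ [6], far above $\sigma_*$.

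Theorem 3 is specific to the unstudentized maximum. In Example 2 a studentized Bonferroni bound over the tied policies has median shortfall at most $\varepsilon\sqrt{2\log(k/\alpha)}$, which is much smaller than $m_{\rm EL}$.

The best constants in Theorems 2 and 3 remain open. For the calibration of [14] at $\alpha=0.05$, the case $k=1$ gives the ratio $z_{0.975}/z_{0.95}$, so the best constant in Theorem 3 lies between $1.19$ and $4$.

## Appendix A. Proofs for the framework

We use three classical inequalities [5].

- **Gaussian isoperimetry.** If $P(G\in A)\ge\Phi(v)$, then $P(\operatorname{dist}(G,A)<x)\ge\Phi(v+x)$ for $x>0$.
- **Gaussian Poincaré inequality.** A $1$-Lipschitz function of $G$ has variance at most $1$.
- **Prékopa–Leindler inequality.** If measurable $f_1,f_2,f_3\ge0$ on $\mathbb R$ satisfy $f_1(v)f_2(v')\le f_3((v+v')/2)^2$ for all $v,v'$, then $\int f_1\int f_2\le(\int f_3)^2$.

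Recall also that $x\mapsto\Pi x$ and $x\mapsto x-\Pi x$ are $1$-Lipschitz.

### A.1 Proof of Lemma 1

(a) For $T\subseteq\{1,\dots,k\}$, let $R_T$ be the set of $x$ for which $\lambda_j(x)>0$ exactly when $j\in T$. By (5),

$$
R_T=\Big\{\sum_{j\in T}\lambda_ja_j+y:\ \lambda_j>0,\ \ \langle a_j,y\rangle=0\ (j\in T),\ \ \langle a_j,y\rangle\le0\ (j\notin T)\Big\},\tag{7}
$$

and $\Pi x$ is the first summand. This is an orthogonal sum of two cones. The length of the component of $G$ in $\operatorname{span}\{a_j:j\in T\}$ is independent of its direction and of the orthogonal component. Hence $D^2\sim\chi^2_{|T|}$ given $G\in R_T$.

(b) The distance from $Z$ to $\mathcal C$ is $D$ if $M>0$, and is $\min_j|Z_j|/\sqrt{\Sigma_{jj}}$ otherwise. By (a), its distribution function is continuous and strictly increasing on $(0,\infty)$. Therefore

$$
\alpha=P(D>r)+P\big(Z_j<-r\sqrt{\Sigma_{jj}}\text{ for all }j\big).
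$$

The last term is at most $\Phi(-r)$. Also $\Phi(-r)\le P(D>r)$, because $D\ge Z_1/\sqrt{\Sigma_{11}}$. This gives the bounds on $P(D>r)$ and shows $r\ge z$. Markov's inequality gives $\alpha/2\le k/r^2$.

(c) Apply isoperimetry to $\{D>r\}$ for the first claim. Applying it to $\{D\le r\}$ gives

$$
P(D>r+x)\le\Phi(-z-x)\le\alpha e^{-x^2/2}.
$$

Thus $E(D-r)_+^2\le2\alpha$, and the triangle inequality in $L^2$ gives the second claim.

(d) The maximum of the $\chi_v$ density is $\sqrt2\,y^ye^{-y}/\Gamma(y+1/2)$, where $y=(v-1)/2$. By Stirling's formula this is bounded over $v\ge1$ by some $B$. By (a), the density of $D$ on $(0,\infty)$ is at most $B$. Since $r-x>0$, the claim follows from (b). ∎

### A.2 Proof of Proposition 1

The two limiting distribution functions are continuous and strictly increasing at their $1-\alpha$ quantiles. Hence $\widehat c_n\to_pr^2$ and $\widehat q_n\to_pq$. Now

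$$
\sqrt n(L_n^{\rm EL}-\tau_0)=\max_{w\in\Delta_J}\Big\{w^\top Z_n-\sqrt{\widehat c_n\,w^\top\widehat\Sigma_nw}-\sqrt n\sum_jw_j(\tau_0-\theta_{0j})\Big\}.
$$

The first two terms are bounded and Lipschitz in $w$, with $O_p(1)$ constants. A maximizer therefore puts mass $O_p(n^{-1/2})$ outside $J_0$, and restricting to mixtures on $J_0$ changes the value by $o_p(1)$. The continuous mapping theorem gives the first limit. The same argument without the square-root term gives the second. ∎

### A.3 Proof of Proposition 2

(i) Along $\theta_n$, sample gaps within $J_0$ are $O_p(n^{-1/2})$, and the other gaps from the leader have positive limits. So $P(\widehat J_n=J_0)\to1$, and strict convexity gives $\widehat w\to_pw_*$. Hence

$$
\sqrt n(\widehat w^\top\theta_n-L_n^*)\Rightarrow N(z\sigma_*,\sigma_*^2).
$$

Finally $\widehat w^\top\theta_n\le\max_j\theta_{nj}$, with equality when $h=0$ and $\widehat J_n=J_0$.

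(ii) The first-order conditions for $w_*$ give

$$
(\Sigma w_*)_j\ge\sigma_*^2\qquad(j\in J_0).\tag{8}
$$

Extend $w_*$ by zeros and take $h=-t\Sigma_0w_*/\sigma_*^2$. For large $n$, the best value under $\theta_n$ is at most $\tau_0-t/\sqrt n$. So the event $\{L_n>\tau_0-t/\sqrt n\}$ has probability at most $\alpha+o(1)$ under $\theta_n$. Since $h^\top\Sigma_0^{-1}h=t^2/\sigma_*^2$, the Neyman–Pearson lemma bounds its probability under $\theta_0$ by $\Phi(t/\sigma_*-z)+o(1)$. ∎

## Appendix B. Proofs of the efficiency results

### B.1 Proof of Proposition 3

**Lemma 2 (Product inequality).** *Let $f,g\ge0$ be continuous functions with $f(x)g(y)\le|x-y|^2/4$ for all $x,y$, and with $f(G)$ and $g(G)$ integrable. Then $Ef(G)\,Eg(G)\le1/(2\pi)$.*

*Proof.* For $v\in\mathbb R$, let

$$
f^*(v)=\max\{a\ge0:P(f(G)\ge a)\ge\Phi(-v)\},
$$

and define $g^*$ in the same way. If $\zeta$ is standard normal, then $f^*(\zeta)$ has the law of $f(G)$, and likewise for $g$.

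The sets $\{f\ge f^*(v)\}$ and $\{g\ge g^*(v')\}$ have Gaussian measure at least $\Phi(-v)$ and $\Phi(-v')$. Let $\ell$ be the distance between them. If $\ell>0$, isoperimetry gives $\Phi(-v+\ell)\le1-\Phi(-v')$, so $\ell\le v+v'$. In all cases $\ell\le(v+v')_+$, and the hypothesis yields

$$
f^*(v)g^*(v')\le\Big(\frac{v+v'}2\Big)_+^2 .
$$

Also $\varphi(v)\varphi(v')\le\varphi((v+v')/2)^2$. Apply the Prékopa–Leindler inequality to $f^*\varphi$, $g^*\varphi$ and $v_+\varphi(v)$:

$$
Ef(G)\,Eg(G)\le\Big(\int_0^\infty v\varphi(v)\,dv\Big)^2=\frac1{2\pi}.\qquad∎
$$

We now prove the proposition. By (5), $\langle\Pi x,x-\Pi x\rangle=0$ for every $x$. Hence

$$
\big\langle\Pi x-\Pi y,\ (x-\Pi x)-(y-\Pi y)\big\rangle=\sum_j\big\{\lambda_j(x)s_j(y)+\lambda_j(y)s_j(x)\big\}.
$$

The two vectors on the left sum to $x-y$, so their inner product is at most $|x-y|^2/4$. Every term on the right is nonnegative. Therefore $\lambda_j(x)s_j(y)\le|x-y|^2/4$ for each $j$. The functions $\lambda_j$ and $s_j$ are Lipschitz, so Lemma 2 applies.

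Put $\beta=E\,\Pi G$. Since $EG=0$, we have $\langle a_j,\beta\rangle=Es_j(G)$. Thus

$$
|\beta|^2=\sum_jE\lambda_j(G)\,\langle a_j,\beta\rangle=\sum_jE\lambda_j(G)\,Es_j(G)\le\frac k{2\pi}.
$$

For the orthant, $\Pi G$ has coordinates $(G_j)_+$, each with mean $1/\sqrt{2\pi}$, so equality holds. ∎

### B.2 Proof of Theorem 1

*Upper bound.* Let $u$ be as in (6), and put

$$
Y=\langle u,\Pi G-G\rangle=\sigma_*^{-1}\sum_jw_{*j}s_j(G)\ge0.
$$

For $\nu\ge0$, use (3) with $\lambda=\lambda(G)+\nu w_*/\sigma_*$. Then $g=\Pi G+\nu u$ and $\sum_j\lambda_j\ge\nu/\sigma_*$, so

$$
D_t^2\ge D^2+2\nu(t/\sigma_*-Y)-\nu^2 .
$$

Take $\nu=\sqrt{(r^2-D^2)_+}$ and $t=\sigma_*(Y+\nu)$. The right side becomes $D^2+\nu^2\ge r^2$, and (2) proves (6).

The variable $Y$ is $1$-Lipschitz in $G$, and $EY\le\sqrt{k/(2\pi)}$ by Proposition 3. By the Poincaré and Chebyshev inequalities, $Y\le\sqrt{k/(2\pi)}+2$ with probability at least $3/4$. By Lemma 1(c), $r-D<z'+1$ with probability at least $\Phi(1)>3/4$. Since $(r^2-D^2)_+\le2r(r-D)_+$, we obtain

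$$
\rho(\Sigma)\le\sqrt{k/(2\pi)}+2+\sqrt{2r(z'+1)}.
$$

Lemma 1(b) bounds the last two terms by $C_\alpha k^{1/4}$.

*Lower bound with nonnegative entries.* Since $P(S_{\rm EL}\le0)\le\alpha$, we have $\rho\ge0$. So it suffices to treat large $k$. The covariance of Example 2 is positive definite, has nonnegative entries, and satisfies $\sigma_*\le\varepsilon$. Put

$$
U=k^{-1/2}\Big(\sum_{j<k}(G_j)_--G_k\Big),\qquad R^2=\sum_{j<k}(G_j)_+^2 .
$$

Then $EU=(k-1)/\sqrt{2\pi k}$ and $\operatorname{Var}U\le1$. Restricting (2) to the first $k-1$ policies shows $R\le D$.

Let $\gamma=(1/2-\alpha)/2$, $x=EU-\gamma^{-1/2}$ and $t=\varepsilon x$, which is positive for large $k$. Chebyshev's inequality gives $P(U<x)\le\gamma$. Define

$$
y_j=-(G_j)_--t\quad(j<k),\qquad y_k=G_k.
$$

Then $\langle a_j,y\rangle\le-t$ for $j<k$, and $\langle a_k,y\rangle\le-\varepsilon U$. On the event $\{U\ge x\}$, (4) therefore gives

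$$
D_t\le|G-y|\le R+t\sqrt k\le D+t\sqrt k.
$$

Since $t\sqrt k\to0$, (2) and Lemma 1(d) give

$$
P(S_{\rm EL}\le t)\le\gamma+\alpha+o(1)<1/2 .\tag{9}
$$

Hence $\rho(\Sigma)\ge t/\varepsilon=x\ge\sqrt{k/(2\pi)}-C_\alpha$.

*Lower bound with unit diagonal.* Replace $Z_k$ by the two scores $Z_k\pm\sqrt{1-\varepsilon^2}\,\xi$, where $\xi$ is a new independent standard normal. The $k+1$ scores have unit variance and nonsingular covariance. Averaging the new pair shows $\sigma_*\le\varepsilon$.

Extend $y$ by a zero in the $\xi$ coordinate. On $\{U\ge x\}$, (4) gives $D_t^2\le(R+t\sqrt k)^2+\xi^2$. Since $R\le D$ and $R\to_p\infty$, we have $D_t\le D+o_p(1)$ on this event. Lemma 1(d) again gives (9). Relabeling $k+1$ as $k$ changes only $C_\alpha$. ∎

### B.3 Proof of Proposition 4

The first claim follows from $S_{\rm EL}\le r\sigma_*-w_*^\top Z$.

By Lemma 1(c), the event $\{D>r-b,\ M\le q\}$ has probability at least $\Phi(b-z')-\alpha\ge1/2$. On this event let $w$ attain $D$ in (2). Then $\sigma(w)=w^\top Z/D\le q/(r-b)$, so

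$$
S_{\rm EL}\le(r-D)\sigma(w)\le\frac{bq}{r-b}.\qquad∎
$$

### B.4 Proof of Theorem 2

*Upper bound.* Use (3) with $t=0$ and $\lambda_j=w_{*j}(Z_j)_+/\sigma_*^2$. We have $E(Z_j)_+^2=1/2$, $E(Z_i)_+(Z_j)_+\le1/2$ and $\Sigma_{ij}\ge0$. Taking expectations gives

$$
\delta\ge\frac1{\sigma_*^2}-\frac{w_*^\top\Sigma w_*}{2\sigma_*^4}=\frac1{2\sigma_*^2}.
$$

If $r\le2b_\alpha+1$, Proposition 4 gives $\rho\le2b_\alpha+1$. Otherwise Lemma 1(c) gives

$$
r-b_\alpha\ge\frac{r+1}2\ge\frac{\sqrt\delta}2\ge\frac1{2\sqrt2\,\sigma_*}.
$$

A union bound gives $q\le\sqrt{2\log(k/\alpha)}$. Proposition 4 then yields $\rho\le4b_\alpha\sqrt{\log(k/\alpha)}$.

*Lower bound: the policies.* Let $p=\lfloor(\log_2k)/904\rfloor$ and $N=900p$. Let

$$
G=(\xi,\xi',W,H)\in\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R^p
$$

be standard Gaussian, and put $\mathcal N=\{w\in\Delta_p:pw\in\mathbb Z^p,\ p|w|^2\le9\}$. Take the $p$ *simple* scores $H_1,\dots,H_p$ and the *composite* scores

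$$
\frac{4\xi\pm\sqrt{9-p|w|^2}\,\xi'+\langle v,W\rangle+\sqrt p\,\langle w,H\rangle}{\sqrt{26}},\qquad v\in\{\pm N^{-1/2}\}^N,\quad w\in\mathcal N.
$$

There are at most $p+2\cdot2^N4^p\le k$ scores. Repeat some of them to obtain exactly $k$.

Every score has variance $1$. Two composite scores have covariance at least $(16-9-1)/26$, and all other covariances are nonnegative. Averaging the simple scores gives $\sigma_*\le p^{-1/2}$. The covariance is singular, which we repair at the end.

We will need the following fact:

$$
\bar w\in\Delta_p,\quad p|\bar w|^2\le4\quad\Longrightarrow\quad\bar w\in\operatorname{conv}\mathcal N.\tag{10}
$$

To prove it, consider the polytope of $w\in\Delta_p$ with $\lfloor p\bar w_j\rfloor\le pw_j\le\lceil p\bar w_j\rceil$ for all $j$. It contains $\bar w$. At a vertex, all but at most one of the $pw_j$ are integers. They sum to $p$, so all are integers. Each vertex lies within $p^{-1/2}$ of $\bar w$, and hence belongs to $\mathcal N$.

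*Lower bound: the projection.* For $x\ge1$ define

$$
\Lambda=p^{-1/2}\sum_j(H_j+x)_+,\qquad y_\xi=\xi-4\Lambda,
$$

$$
y_{W,i}=\operatorname{sign}(W_i)\big(|W_i|-\Lambda/\sqrt N\big)_+,\qquad y_{H,j}=\min(H_j,-x),
$$

$$
\psi(x)=4y_\xi+\|y_W\|_1/\sqrt N-x\sqrt p.
$$

The function $\psi$ is continuous and tends to $-\infty$ as $x\to\infty$. We have $\|y_W\|_1/\sqrt N\ge\|W\|_1/\sqrt N-\Lambda$. By the law of large numbers, as $p\to\infty$,

$$
\psi(1)/\sqrt p\ \ge\ 30\sqrt{2/\pi}-17\,E(H_1+1)_+-1+o_p(1).
$$

The constant is positive because $E(H_1+1)_+<1.1$. So with probability tending to one there is an $x\ge1$ with $\psi(x)=0$. Fix such an $x$, and set

$$
\bar v=\frac{W-y_W}{\Lambda},\qquad \bar w=\frac{H-y_H}{\Lambda\sqrt p}.
$$

Then $\bar v\in[-N^{-1/2},N^{-1/2}]^N$ and $\bar w\in\Delta_p$. Writing $\bar H$ for the average of the $H_j$, with probability tending to one,

$$
p|\bar w|^2\le\frac{p^{-1}\sum_j(H_j+x)^2}{(x+\bar H)^2}\le1+\frac{p^{-1}\sum_jH_j^2}{(1+\bar H)^2}\le4 .
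$$

By (10), and by averaging over the sign of the $\xi'$ term, the vector

$$
g=\Lambda\,(4,\,0,\,\bar v,\,\sqrt p\,\bar w)=G-(y_\xi,\xi',y_W,y_H)
$$

is a nonnegative combination of the coefficient vectors of the composite scores.

By construction, $\langle\bar v,y_W\rangle=\|y_W\|_1/\sqrt N$ and $\langle\bar w,y_H\rangle=-x$. Hence $\langle g,G-g\rangle=\Lambda\psi(x)=0$, and (3) gives $D\ge|g|$. Also $|g|\ge4\Lambda\to_p\infty$.

Now fix $t\in(0,1]$ and let $y=(y_\xi-2t,\,0,\,y_W,\,y_H)$. Evaluated at $y$, each simple score is at most $-x\le-t$. Each composite score is at most $(\psi(x)-8t)/\sqrt{26}\le-t$. By (4),

$$
D_t\le\sqrt{(|g|+2t)^2+\xi'^2}\le D+2t+o_p(1).\tag{11}
$$

*Lower bound: conclusion.* Choose $t\in(0,1]$, depending only on $\alpha$, with $3t<z$ and $\alpha+3Bt<1/2$. Replace $Z$ by $\sqrt{1-\eta}\,Z+\sqrt\eta\,Z'$, where $Z'\sim N(0,I_k)$ is independent and $0<\eta<1$. The new covariance lies in $\mathcal R_k^+$ and still has $\sigma_*\le p^{-1/2}$.

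Every mixture has variance at least $1/k$, both before and after this change. So for fixed $k$, the new $D_t$ and $D$ converge almost surely to the old ones as $\eta\to0$. We can therefore choose $\eta=\eta_k>0$ so that (11) remains true. By (2) and Lemma 1(d),

$$
P(S_{\rm EL}\le t)\le P(D\ge r-3t)+o(1)\le\alpha+3Bt+o(1)<1/2 .
$$

Thus $\rho\ge t\sqrt p\ge c_\alpha\sqrt{\log k}$ for large $k$. ∎

### B.5 Proof of Proposition 5

Write $M(x)=\max_j\langle a_j,x\rangle$. The variable $M=M(G)$ has a continuous, strictly increasing distribution function. Hence $m_{\rm FS}=q-\mu$, and $0\le\mu<q$.

*First bound.* Let $t=q-\mu$. By (8), $\langle a_j,u\rangle\ge\sigma_*$ for every $j$, so $M(G-tu/\sigma_*)\le M(G)-t$. Thus the set $\{x:M(x)>\mu\}$ has probability at most $\alpha$ under $N(-tu/\sigma_*,I_k)$, and probability $1/2$ under $N(0,I_k)$. The Neyman–Pearson lemma gives $1/2\le\Phi(t/\sigma_*-z)$, so $t\ge z\sigma_*$.

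*Second bound.* We may assume $\mu>0$. Put $\eta=q/\mu-1$ and $\Psi(x)=x+\eta\,\Pi x$. By (5),

$$
\langle a_j,\Psi(x)\rangle=(1+\eta)\langle a_j,x\rangle+\eta s_j(x)\ge(1+\eta)\langle a_j,x\rangle.
$$

Hence $P(M(\Psi(G))\ge q)\ge1/2$, while $P(M(G)\ge q)=\alpha$.

By (7), $\Psi$ maps each $R_T$ bijectively onto itself. It is linear there, with determinant $(1+\eta)^{|T|}$. Also $|\Psi(x)|^2=|x|^2+(2\eta+\eta^2)|\Pi x|^2$. A change of variables and Lemma 1(a) give the Kullback–Leibler divergence between the two laws:

$$
\mathrm{KL}\big(\Psi(G)\,\|\,G\big)=\Big(\eta+\frac{\eta^2}2\Big)ED^2-EV\log(1+\eta)\le\eta^2\delta .
$$

The last step uses $\log(1+\eta)\ge\eta-\eta^2/2$.

The divergence of $\mathrm{Bernoulli}(\pi)$ from $\mathrm{Bernoulli}(\alpha)$ increases in $\pi\ge\alpha$. So the data processing inequality gives

$$
\eta^2\delta\ge-\tfrac12\log\big(4\alpha(1-\alpha)\big).
$$

Finally, $4\alpha(1-\alpha)$ is the probability that a standard Gaussian in the plane falls outside $[-z,z]^2$. This square contains the disc of radius $z$, so that probability is at most $e^{-z^2/2}$. Hence $\eta\ge z/(2\sqrt\delta)$, which is the claim. ∎

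### B.6 Proof of Theorem 3

The first bounds in Propositions 4 and 5 give $m_{\rm EL}/m_{\rm FS}\le r/z$. The second bound in Proposition 5 gives

$$
q=\mu+m_{\rm FS}\le\big(1+2\sqrt\delta/z\big)\,m_{\rm FS}.
$$

Combine this with Proposition 4 and Lemma 1(c). For every $b$ allowed in Proposition 4,

$$
\frac{m_{\rm EL}}{m_{\rm FS}}\le\frac bz\cdot\frac{z+2\sqrt{2\alpha}+2r}{r-b}.\tag{12}
$$

The right side decreases in $r$ on $(b,\infty)$.

If $r\le2b_\alpha$, the ratio is at most $2b_\alpha/z$. Otherwise (12) with $b=b_\alpha$, evaluated at $r=2b_\alpha$, bounds it by $(z+2+4b_\alpha)/z$. This proves the first claim.

Now let $\alpha=0.05$, so that $1.644<z<1.645$. If $r\le6.5$, the ratio is at most $r/z<4$. If $r>6.5$, Lemma 1(b) gives $P(D>r)\ge0.05-10^{-10}$, so $z'<1.65$. Since $\Phi^{-1}(0.55)<0.13$, we may take $b=1.78$. Then (12) gives

$$
\frac{m_{\rm EL}}{m_{\rm FS}}\le\frac{1.78}{1.644}\cdot\frac{1.645+0.633+13}{6.5-1.78}<3.6.\qquad∎
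$$
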